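# Trees or cycles: gap-free denoising of tensor networks in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a tensor network of fixed shape can be denoised in polynomial time, with no singular value gap and no incoherence. The noise has independent sub-Gaussian entries of equal variance. We give one formula for the rate of every tree network, with arbitrary dimensions and ranks. For networks with cycles, the rate is set by the minimum cut, provided the mode dimensions are large compared with the bonds or a minimum cut is balanced. One estimator attains these rates up to constants without knowing the network. Under Gaussian noise, matching lower bounds hold for degree-$D$ polynomials up to a power of $D$. Assuming the rank-one tensor PCA conjecture, they hold for all polynomial-time estimators up to an arbitrarily small power of the input size. We also give a polynomial-time upper bound and a nearly matching low-degree lower bound for the degree-corrected block model.

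## 1 Problem

We observe
$$Y=X+Z\in\mathbb R^{p_1\times\cdots\times p_K},\qquad P=p_1\cdots p_K .$$
The entries of $Z$ are independent, with mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $\kappa\sigma$. We write $\|\cdot\|$ for the Frobenius norm. The risk of an estimator is $\mathbb E\|\hat X-X\|^2$.

Hu's comparison of k-median and k-means [1] rests on a gap-free bound from [2]. If all $p_k=p$ and $X$ has Tucker rank $(r,\dots,r)$, a spectral estimator has squared error
$$O\big(\sigma^2(rp^{K/2}+pr^2+r^K)\big).\tag{1}$$
The term $rp^{K/2}$ does not count parameters. We identify what it does count, and find its analogue for general low-rank structure.

A *network* $G$ is a connected graph whose edges, called *bonds*, have dimensions $r_e$. It also has $K$ open edges, called *legs*, of dimensions $p_1,\dots,p_K$. Place any tensor at each vertex and sum over the bond indices. Let $\mathcal N(G)$ be the closure of the set of results. By Fatou's lemma, taking the closure does not change any maximal risk under Gaussian noise. Constants may depend on $K$, $\kappa$ and the graph, but never on the dimensions.

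For a tree $T$, the class $\mathcal N(T)$ consists of the tensors whose unfolding across each bond $e$ has rank at most $r_e$ [3]. Call $T$ *reduced* if, at each end of each bond $e$, the product of the other dimensions is at least $r_e$. Any tree can be reduced by lowering bond dimensions, without changing its class.

For a subtree $U$, let $N(U)$ be the product of the dimensions of the bonds and legs that leave $U$. Let $\rho(U)$ be the smallest bond dimension inside $U$. Define
$$\boxed{R(T)=\max_{\text{vertices }v}N(v)+\max_{\text{subtrees }U,\ |U|\ge2}\rho(U)\sqrt{N(U)}}\tag{2}$$
with an empty maximum equal to zero. The first term is the number of parameters, up to a constant.

Our lower bounds take $Z$ to be Gaussian. One of them assumes a weak form of the tensor PCA conjecture, whose usual threshold is $\lambda^2\approx n^{k/2}$ [4, 5]. Algorithms may be non-uniform and may use real arithmetic, Gaussian sampling and the SVD.

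**Conjecture 1** (Tensor PCA). *Fix $k\ge5$. Let $x=u_1\otimes\cdots\otimes u_k$ with independent $u_i$ uniform on $\{\pm n^{-1/2}\}^n$, and let $\lambda^2=n^{k/2-1}$. No polynomial-time test distinguishes $\lambda x+Z$ from standard Gaussian $Z$ with total error below $1/2$ for infinitely many $n$.*

For a family of classes with rates $R$, consider two properties.

- **(L1)** For every $D\ge1$ there is a prior on the class with $\mathbb E\|X\|^2\ge c\sigma^2R/D^{2K}$, under which every polynomial estimator of degree at most $D$ has risk at least $\frac12\mathbb E\|X\|^2$.
- **(L2)** If Conjecture 1 holds, then for every $\epsilon>0$ and every sequence of dimensions with $P\to\infty$, no polynomial-time estimator has maximal risk at most $\sigma^2RP^{-\epsilon}$.

**Theorem 1** (Trees). *Fix $m$. There is a polynomial-time estimator, using only $Y$ and $\sigma$, such that for every tensor $X$*
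$$\mathbb E\|\hat X-X\|^2\le C\min_T\big\{\operatorname{dist}^2(X,\mathcal N(T))+\sigma^2R(T)\big\}.$$
*The minimum is over all trees with at most $m$ vertices and all bond dimensions, and $C=C(K,m,\kappa)$. For reduced trees, $\mathcal N(T)$ satisfies (L1) and (L2) with rate $R(T)$.*

Now let $G$ be any network. Legs at the same vertex can be merged, so assume that the $K\ge2$ legs lie at distinct vertices, called *terminals*. The *capacity* of a cut is the product of its bond dimensions. Let $\rho$ be the least capacity of a cut with terminals on both sides. Let $d_k$ be the least capacity of a cut separating terminal $k$ from the other terminals, and put $d=\max_kd_k$.

**Theorem 2** (Cycles). *Suppose that one of the following holds.*

*(a) $\min_kp_k\ge d^2$. In this case put $R(G)=\rho\sqrt P+\max_kp_kd_k$.*

*(b) $\rho\le\sqrt P$, and some cut of capacity $\rho$ has leg dimensions with product $\sqrt P$ on each side. In this case put $R(G)=\rho\sqrt P$.*

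*Then the estimator of Theorem 1 with $m=K+2$ has risk at most $C\{\operatorname{dist}^2(X,\mathcal N(G))+\sigma^2R(G)\}$. The class $\mathcal N(G)$ satisfies (L1) and (L2) with rate $R(G)$.*

The table lists some cases. The trees are reduced. In the last three rows, $K\ge3$, each vertex has one leg of dimension $p$, and all bonds have dimension $r$.

| Network | Rate, up to constants | Range |
|---|---|---|
| Tucker, $r_1\le\dots\le r_K$ | $\prod_kr_k+\sum_kp_kr_k+\max_kr_k\sqrt{r_1\cdots r_{k-1}p_k\cdots p_K}$ | all |
| Tensor train, $r_0=r_K=1$ | $\max_kr_{k-1}p_kr_k+\max_{i<j}\min(r_i,\dots,r_{j-1})\sqrt{r_{i-1}p_i\cdots p_jr_j}$ | all |
| Tensor ring | $r^2p^{K/2}$ | $p\ge r^4$, or $K$ even and $r^2\le p^{K/2}$ |
| Square grid | $r^2p^{K/2}$ | $p\ge r^8$ |
| Complete graph | $r^{K-1}p^{K/2}$ | $p\ge r^{2K-2}$ |

The model in [1] has more structure than its rank. Let $\mathcal B(p,r)$ consist of the tensors $S\times_1\Theta_1M_1\cdots\times_K\Theta_KM_K$. Here each $M_k$ is a $p\times r$ membership matrix, with empty clusters allowed, and each $\Theta_k$ is any nonnegative diagonal matrix.

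**Theorem 3** (Blocks). *Let $K\ge3$ and $3\le r\le p$. Given $r$ and $\sigma$, a polynomial-time estimator has risk at most*
$$C\sigma^2\big(r^K+\min\{r,\sqrt{p\log p}\}\,p^{K/2}\big)$$
*on $\mathcal B(p,r)$. This class satisfies (L1) with rate $r^K+\min\{r,\sqrt p\}\,p^{K/2}$.*

**Earlier work.** Rates of the order of the parameter count are known under singular value conditions, for Tucker tensors [6] and tensor trains [7]. The tensor oracle inequality of [8] also needs a gap. Without gaps, the closest results are (1), its use in [9], and the barrier of order $\sqrt P$ in [10] for a latent variable class. Low-degree estimation bounds were introduced in [11]; see [12] for a single tensor spike. For block matrices, a change of behaviour at $r=\sqrt p$ appears in [13, 14].

Successive SVD truncation is a standard numerical method [3, 15]. What is new here is an order of truncation that is optimal for every tree, the rate (2), and the matching lower bounds. For cycles we borrow a construction from entanglement theory [16].

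The proofs use three lemmas, proved in Section 5. From now on $\sigma=1$.

**Lemma 1** (Noise under multilinear maps). *Let $\Phi=\Phi(Q_1,\dots,Q_l)$ be an $n\times P$ matrix that is linear in each of boundedly many matrices $Q_i$, which have $f$ entries in total. Suppose $\|\Phi\|_{\rm op}\le1$ whenever all $\|Q_i\|_{\rm op}\le1$, and take suprema over such $Q_i$. For fixed $B$ and $u\ge0$, with probability at least $1-Ce^{-u}$,*
$$\sup\big|\|\Phi Z\|^2-\|\Phi\|^2\big|\lesssim\sqrt{n(f+u)}+f+u,\qquad \sup|\langle\Phi B,\Phi Z\rangle|\lesssim\|B\|\sqrt{f+u}.$$

**Lemma 2** (Sums of weak spikes). *Let $x_1,\dots,x_t$ be random tensors with $\mathbb E\langle x_a,x_b\rangle=1\{a=b\}$, and let $N\ge t^2$. For each $a$, let $\mathcal F_a$ be a $\sigma$-field that determines all $x_b$ with $b\ne a$. Suppose that, given $\mathcal F_a$, the tensor $x_a$ has mean zero and two independent copies satisfy*
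$$\|\langle x_a,x_a'\rangle\|_{L^q}\le(C_1q)^K/\sqrt N\qquad(q\ge1).$$
*Put $X=\lambda\sum_ax_a$ with $\lambda^2=c\sqrt N/D^{2K}$, for a small $c=c(K,C_1)$. Under Gaussian noise, every estimator of degree at most $D$ has risk at least $\frac34t\lambda^2=\frac34\mathbb E\|X\|^2$.*

**Lemma 3** (Two sources of hardness). *Properties (L1) and (L2) hold with rate $R$ if each class in the family contains one of the following:*

*(i) a linear subspace of dimension at least $cR$;*

*(ii) the image, under a linear isometry, of all sums of $t$ product tensors in $\mathbb R^{n_1\times\cdots\times n_j}$, where $j\le K$, $N=\prod_in_i\ge t^2$ and $t\sqrt N\ge cR$.*

The argument has three parts.

1. Compress the data across the thinnest remaining bond, always on its smaller side. On a subtree $U$ this costs $\rho(U)\sqrt{N(U)}$.
2. Show that the same subtree can hold $\rho(U)$ independent spikes. Each stays hidden up to squared norm about $\sqrt{N(U)}$.
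3. For a network with cycles, enclose the class in a tree class. Then show that the network holds a number of spikes proportional to its minimum cut.

## 2 Trees

We prove Theorem 1. Since $R(T)$ is nondecreasing in the bond dimensions, it suffices to consider reduced trees.

1. **The estimator for a given tree.** Start with $U_1=T$ and the array $Y$. At step $l$, the modes of the array are the edges leaving $U_l$. If $U_l$ is a single vertex, stop.

   Otherwise let $e_l$ be a bond of $U_l$ with the smallest dimension, $r_l=\rho(U_l)$. It splits the modes into two groups of total dimensions $a_l\le b_l$. Unfold the array as an $a_l\times b_l$ matrix, and let $Q_l$ hold its top $r_l$ left singular vectors. Multiply by $Q_l^T$ and label the new mode $e_l$. Let $U_{l+1}$ be the component of $U_l-e_l$ on the $b_l$ side. Reducedness gives $r_l\le a_l$, so the step is well defined.

   Suppose there are $L$ steps. Let $\Phi_l$ be the composition of the first $l$ multiplications, and put $\Pi_l=\Phi_l^T\Phi_l$. Then $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_L$ are orthogonal projections, and $\Pi_l$ has rank $N(U_{l+1})$. Set
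   $$\hat X_T=\Pi_LY.$$
   The bonds $e_l$ and the subtrees $U_l$ depend only on the dimensions.

2. **Dimension counts.** Write $R=R(T)$ and $f_l=\sum_{i\le l}a_ir_i$. We have $a_i\le\sqrt{N(U_i)}$. For $i\le l$ we also have $N(U_{l+1})\le N(U_{i+1})=r_ib_i$. Hence
   $$f_l\lesssim R,\qquad N(U_{l+1})f_l\le\sum_{i\le l}r_i^2a_ib_i\lesssim R^2,\qquad N(U_{L+1})\le R.\tag{3}$$
   The middle inequality is what allows every step to reuse the same data.

3. **Noise bounds.** Let $\mathcal P_l$ be the set of projections $\Pi_l$ obtained from arbitrary $Q_i$ with orthonormal columns. Let $\mathcal Y_T\supseteq\mathcal N(T)$ be the closed set of tensors with rank at most $r_l$ across $e_l$ for all $l\le L$. For a fixed tensor $B$, define
   $$\nu=\max_{1\le l\le L}\sup_{\Pi\in\mathcal P_l}\big|\|\Pi Z\|^2-\operatorname{rank}\Pi\big|,\qquad \zeta=\max_{0\le l\le L}\sup_{\Pi\in\mathcal P_l}|\langle\Pi B,Z\rangle|,$$
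   $$\omega=\sup\{\langle W,Z\rangle:\ W\in\mathcal Y_T-\mathcal Y_T,\ \|W\|\le1\}.$$
   Lemma 1 and (3) give $\mathbb E\nu\lesssim R$ and $\mathbb E\zeta\lesssim\|B\|\sqrt R$.

   To bound $\omega$, note that the branch discarded at any step lies entirely on one side of each later bond $e_l$. So the step does not increase ranks across later bonds.

   Any $W\in\mathcal Y_T-\mathcal Y_T$ can therefore be compressed without loss by the same schedule, using matrices with $2r_l$ columns that are orthonormal or zero. The resulting map satisfies $W=\Phi^T\Phi W$, so $\langle W,Z\rangle\le\|W\|\|\Phi Z\|$. Doubling the ranks changes all dimensions by constant factors. Lemma 1 and (3) now give
   $$\mathbb P\{\omega^2>C(R+u)\}\le Ce^{-u}.\tag{4}$$

   The same observation shows that every tensor in the range of $\Pi_l$ has rank at most $r_i$ across $e_i$ for $i\le l$. Thus each $\Pi_l$ maps $\mathcal Y_T$ into itself, and the range of $\Pi_L$ lies in $\mathcal Y_T$.

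4. **The loss in one step.** Write $X=X^*+B$, where $X^*$ is a nearest point of $\mathcal N(T)$. At step $l$, the unfolding of $\Phi_{l-1}X^*$ has rank at most $r_l$. Replace $Q_l$ by $r_l$ orthonormal columns whose span contains its column space. This gives $\Pi'\in\mathcal P_l$ with $\Pi'\preceq\Pi_{l-1}$ and $\Pi'X^*=\Pi_{l-1}X^*$.

   Put $H=\Pi_{l-1}-\Pi_l$ and $H'=\Pi_{l-1}-\Pi'$. Optimality of the SVD gives $\|HY\|\le\|H'Y\|$. Also $H'X=H'B$ and $HX^*\in\mathcal Y_T-\mathcal Y_T$. Expanding the squares,
   $$\begin{aligned}\|HX\|^2&\le\|H'B\|^2+2\langle H'B-HB-HX^*,Z\rangle+\|\Pi_lZ\|^2-\|\Pi'Z\|^2\\&\le\|B\|^2+8\zeta+2\omega(\|HX\|+\|B\|)+2\nu .\end{aligned}$$
   Hence $\mathbb E\|HX\|^2\lesssim\|B\|^2+R$. Since $\|\Pi_LZ\|\le\omega$,
   $$\mathbb E\|\hat X_T-X\|^2=\sum_{l\le L}\mathbb E\|(\Pi_{l-1}-\Pi_l)X\|^2+\mathbb E\|\Pi_LZ\|^2\lesssim\|B\|^2+R.\tag{5}$$

5. **Choice of the tree.** There are $O(P^m)$ reduced trees with at most $m$ vertices. Following [17], let $\hat T$ minimize $\|Y-\hat X_T\|^2+C_0R(T)$, and output $\hat X_{\hat T}$.

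   Put $\ell_T=\|\hat X_T-X\|$. Let $X_T$ be a nearest point of $\mathcal Y_T$ to $X$. Let $g_T$ be the component of $Z$ along the fixed direction $X_T-X$, or zero if $X_T=X$. We have $\|X_T-X\|\le\ell_T$ and $\|\hat X_T-X_T\|\le2\ell_T$. So
   $$|\langle\hat X_T-X,Z\rangle|\le\xi_T\ell_T,\qquad \xi_T=2\omega_T+|g_T|.$$
   Comparing the criterion at $\hat T$ and at any $T$ gives
   $$\tfrac12\ell_{\hat T}^2\le2\ell_T^2+\xi_T^2+C_0R(T)+\max_{T'}\big(2\xi_{T'}^2-C_0R(T')\big)_+ .$$
   For large $C_0$, (4) bounds the expectation of the last term by $C\sum_{T'}e^{-R(T')}$. This sum is bounded, because there are boundedly many graphs and $R(T')$ is at least the largest bond dimension of $T'$. Together with (5), this proves the upper bound.

6. **Lower bound.** Fix a subtree $U$ and orient the other bonds away from it. By reducedness, each vertex outside $U$ can be chosen as an isometry from its incoming bond to its other edges. So $\mathcal N(T)$ contains an isometric copy of the class of $U$, viewed as a network whose legs are the edges leaving $U$.

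   If $U=\{v\}$, this is a subspace of dimension $N(v)$.

   If $|U|\ge2$, let $n_v$ be the product of the dimensions leaving $U$ at $v$. At most $K$ of these exceed 1. Let every vertex of $U$ force all its bond indices inside $U$ to equal a common value $a\le\rho(U)$, and output a vector $u_{a,v}\in\mathbb R^{n_v}$. The contraction is
   $$\sum_{a\le\rho(U)}\ \bigotimes_{v\in U}u_{a,v},$$
   an arbitrary sum of $\rho(U)$ product tensors. Reducedness gives $\rho(U)^2\le N(U)$. Apply Lemma 3 to the largest term in (2). ∎

## 3 Cycles

We prove Theorem 2. Copying one index along the bonds, as above, gives only $r$ spikes on a ring. We need a constant times $r^2$.

1. **Upper bound.** The rank of any $X\in\mathcal N(G)$ across a cut is at most the capacity of that cut. In case (b), $\mathcal N(G)$ therefore lies in the class of a two-vertex tree with bond $\rho$, whose rate is $2\rho\sqrt P$.

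   In case (a), take two hubs joined by a bond of dimension $\rho$, one for each side of a minimum cut. Put leg $k$ on its own leaf, and join that leaf to the hub of its side by a bond of dimension $d_k$. This tree $T$ satisfies $\mathcal N(G)\subseteq\mathcal N(T)$. We check each term of (2), using $\rho\le d$.

   - A leaf contributes $p_kd_k$. A hub contributes at most $d^K\le\sqrt P$.
   - A subtree containing both hubs contributes at most $\rho\sqrt P$.
   - Any other subtree with at least two vertices has $\rho(U)\le d$ and $N(U)\le\rho P/d^2$. It contributes at most $\sqrt{\rho P}$.

   Hence $R(T)\lesssim R(G)$, and Theorem 1 applies.

2. **Reduction to integer weights.** Say that a choice of bond dimensions *carries* $t$ if, for all leg dimensions, the class contains every sum of $t$ product tensors. Equivalently, with legs of dimension $t$, it contains the diagonal tensor $\sum_{a\le t}e_a^{\otimes K}$. By taking Kronecker products, if two choices carry $t$ and $t'$, their bondwise product carries $tt'$. We claim that
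   $$G\text{ carries }\lceil c\rho\rceil\quad\text{for some }c\in(0,1]\text{ depending only on the graph.}\tag{6}$$

   For nonnegative bond weights $w$, let $\mu(w)$ be the least total weight of a cut with terminals on both sides. The weights for which a given cut is minimal form a rational polyhedral cone, and $\mu$ is linear on it. Fix finitely many generators with even integer entries for each such cone.

   Write $(\log r_e)_e=\sum_i\alpha_iw^i$, with $\alpha_i\ge0$ and generators $w^i$ of one cone. Then $\log\rho=\sum_i\alpha_i\mu(w^i)$. With $n_i=\lfloor e^{\alpha_i}\rfloor$, we get
   $$\prod_in_i^{w^i_e}\le r_e,\qquad\prod_in_i^{\mu(w^i)}\gtrsim\rho .$$
   So it suffices to show, for a fixed even $w$ with $\mu=\mu(w)$, that the dimensions $n^{w_e}$ carry a constant times $n^{\mu}$. This is trivial if $\mu=0$, so assume $\mu>0$.

3. **Removal of the other vertices.** Replace bond $e$ by $w_e$ parallel edges of dimension $n$. All degrees are now even. We use the splitting-off theorem [18]. In a multigraph with even degrees, the edges at any vertex can be paired, and each pair replaced by one edge bypassing that vertex, so that the edge connectivity between any two other vertices is unchanged.

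   Such a pairing is realized by placing a product of identity matrices at the vertex. Apply it to every vertex that is not a terminal, and delete loops. We obtain a $\mu$-edge-connected multigraph $F$ on the terminals, whose class is contained in the original one. Let $F$ have $s$ edges. If $s=\mu$, then $K=2$ and the claim is immediate. Assume $s>\mu$.

4. **A diagonal tensor as a limit.** This step is the construction of Vrana and Christandl [16], which extends Strassen's for matrix multiplication.

   The line graph of $F$ has $s$ vertices and is $\mu$-connected. By [19], every such graph has vectors $c_e\in\mathbb R^{s-\mu}$ at its vertices such that nonadjacent vertices have orthogonal vectors and any $s-\mu$ of the vectors are independent.

   We may take integer vectors. Each $e$ has fewer than $s-\mu$ nonneighbours, so their vectors are independent and their orthogonal complement varies continuously. We can therefore replace the vectors one at a time by nearby rational vectors orthogonal to the earlier nonneighbours, and then clear denominators.

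   As $i$ ranges over $[n]^s$, the sum $\sum_ei_ec_e$ takes $O(n^{s-\mu})$ values. So some value $g$ is attained on a set $\mathcal I$ with $|\mathcal I|\gtrsim n^\mu$. Let $i_v$ list the coordinates of $i$ on the edges at $v$. By orthogonality, only edges sharing a vertex produce cross terms in the following square, so
   $$\Big\|\sum_ei_ec_e-g\Big\|^2=\sum_vq_v(i_v)$$
   for some functions $q_v$. Let vertex $v$ send its bond indices $i_v$ to the leg vector $\delta^{q_v(i_v)}u_v(i_v)$, where the vectors $u_v(\cdot)$ are arbitrary. As $\delta\downarrow0$, the contraction converges to
   $$\sum_{i\in\mathcal I}\ \bigotimes_vu_v(i_v).$$
   At most $s-\mu$ edges avoid $v$, and their vectors are independent. Hence $i_v$ determines $i$ within $\mathcal I$. The limit is thus an arbitrary sum of $|\mathcal I|$ product tensors, which proves (6).

5. **Lower bound.** In both cases $\rho\le\sqrt P$. So (6) gives condition (ii) of Lemma 3 for the term $\rho\sqrt P$.

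   For the term $p_kd_k$ in case (a), we route as in [20]. Round each bond dimension down to a power of 2 and view the bond as parallel edges of dimension 2. Menger's theorem gives $h$ edge-disjoint paths from terminal $k$ to the other terminals, with $d_k\lesssim2^h\le d_k$. Pass indices unchanged along these paths. Each other terminal can embed its incoming indices isometrically in its leg, whose dimension is at least $d$. The tensor at terminal $k$ remains free. This gives a subspace of dimension $p_k2^h$, which is condition (i). ∎

## 4 Blocks

We prove Theorem 3 and then return to k-means. Theorem 1 gives risk $O(r^K+rp^{K/2})$ on $\mathcal B(p,r)$. For $r>\sqrt{p\log p}$ we cluster the raw rows instead.

1. **Comparing two rows.** Fix a mode. Let $Y_i,X_i,Z_i$ be the rows of the unfoldings, of length $n=p^{K-1}$. For $i\ne j$ and $c\in[0,2]$, put
   $$\Delta_{ij}(c)=\|Y_j-cY_i\|^2-(1+c^2)n .$$
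   Let $P_{ij}$ project onto the span of $X_i$ and $X_j$, and define
   $$\tau^*=\max_{i\ne j,\ c}\Big\{2\|P_{ij}(Z_j-cZ_i)\|^2+\big|\|Z_j-cZ_i\|^2-(1+c^2)n\big|\Big\}.$$
   Expanding the square gives
   $$\tfrac12\|X_j-cX_i\|^2-\tau^*\le\Delta_{ij}(c)\le\tfrac32\|X_j-cX_i\|^2+\tau^*.\tag{7}$$
   Put $\tau=C\sqrt{n\log p}$. Apply Bernstein's inequality to $\|Z_i\|^2$ and $\langle Z_i,Z_j\rangle$, and the sub-Gaussian tail bound to the two-dimensional projections. This gives $\mathbb E\tau^*\lesssim\tau$ and $\mathbb P(\tau^*>\tau)\le p^{-2K}$.

2. **Upper bound.** Visit the rows in decreasing order of $\|Y_j\|$. If some existing centre $i$ and some $c\in[0,2]$ satisfy $\Delta_{ij}(c)\le7\tau$, assign $j$ to $i$ with coefficient $c_j=c$. Otherwise make $j$ a centre, assigned to itself with $c_j=1$. For each centre $i$, form the vector $(c_j1\{j\text{ is assigned to }i\})_j$. Let $P_k$ project onto the span of these vectors in mode $k$. Output
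   $$\hat X=Y\times_1P_1\cdots\times_KP_K .$$

   By (7), every assignment has $\|X_j-c_jX_i\|^2\le14\tau+2\tau^*$. Summing over rows and modes, the expected squared norm of the discarded signal is $O(p\tau)$.

   Suppose $\tau^*\le\tau$, and let $j$ follow a centre $i$ of its own true cluster. Taking $c=0$ in (7) gives $\|X_j\|^2\le3\|X_i\|^2+4\tau$. The two rows lie on one ray, so $\|X_j-cX_i\|^2\le4\tau$ for some $c\in[0,2]$. Then $\Delta_{ij}(c)\le7\tau$, and $j$ does not become a centre. There are thus at most $r$ centres.

   When this holds in every mode, Lemma 1 bounds the expected squared norm of the retained noise by $O(r^K+pr)$. By Cauchy–Schwarz, the complementary event contributes $O(1)$. The total risk is $O(r^K+p^{K/2}\sqrt{p\log p})$.

3. **Lower bound.** Fixing the partitions gives a subspace of dimension $r^K$. For the other term, let $t=\min\{\lfloor(r-1)/2\rfloor,\lfloor\sqrt p\rfloor\}$. Label the indices of every mode independently. Use the label $0$ with probability $1/2$, and each label $(a,\pm)$, $a\le t$, with probability $1/(4t)$.

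   Let $u_{a,k}$ equal $\pm\sqrt{2t/p}$ on the indices labelled $(a,\pm)$ in mode $k$, and zero elsewhere. Put $x_a=\bigotimes_ku_{a,k}$. Then $\lambda\sum_ax_a\in\mathcal B(p,r)$ and $\mathbb E\langle x_a,x_b\rangle=1\{a=b\}$.

   Condition on all $u_{b,k}$ with $b\ne a$. The overlap $\langle u_{a,k},u'_{a,k}\rangle$ is $2t/p$ times a sum of at most $p$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $(t+1)^{-2}$. By Bernstein's inequality, its $L^q$ norm is
   $$\lesssim\frac tp\Big(\frac{\sqrt{qp}}t+q\Big)\lesssim\frac q{\sqrt p}.$$
   The modes are independent, so Lemma 2 applies with $N=p^K$. ∎

Now take the same positive weights $\theta_j$ and labels $z_j$ in every mode, as in [1]. Let $\hat u_j$ be the row $\hat X_j$ scaled to unit Euclidean norm, or any unit vector if the row is zero. Weighted k-means minimizes $\sum_j\|\hat X_j\|^2\|\hat u_j-v_{\hat z_j}\|^2$ over the labels $\hat z$ and centres $v_1,\dots,v_r$.

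**Proposition 4** (k-means without $\theta_{\max}$). *Suppose that the size and the total weight of every cluster lie in $[p/(\beta r),\beta p/r]$. Suppose that the rows of the unfolded core satisfy $\gamma=\min_{a\ne b}\operatorname{dist}(S_a,\mathbb R_+S_b)>0$. For any $\hat X$, every $M$-approximate solution satisfies*
$$\min_\pi\frac1p\sum_{j:\,\hat z_j\ne\pi(z_j)}\theta_j\le C_{\beta,K}\frac{\sqrt M\,\|\hat X-X\|}{\gamma\sqrt{p\,(p/r)^{K-1}}}.$$

*Proof.* We follow the scheme of [1, 21], with a separate radius for each cluster. Let $u_a$ be the unit direction of the rows in cluster $a$, and let $\delta_a=\min_{b\ne a}\|u_a-u_b\|\le2$. Call $j$ *bad* if $\|v_{\hat z_j}-u_{z_j}\|\ge\delta_{z_j}/2$.

The triangle inequality gives $\|\hat X_j\|\|\hat u_j-u_{z_j}\|\le2\|\hat X_j-X_j\|$. So the attained objective is at most $4M\|\hat X-X\|^2$, and every bad $j$ satisfies
$$\|X_j\|\delta_{z_j}\le6\|\hat X_j-X_j\|+2\|\hat X_j\|\|\hat u_j-v_{\hat z_j}\|.$$
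The left side is at least the distance from $X_j$ to the nearest ray of another cluster. Each cluster has $\sum\theta_i^2\ge p/(\beta^3r)$ by Cauchy–Schwarz. So this distance is at least $\theta_j\gamma\,(p/(\beta^3r))^{(K-1)/2}$. Squaring and summing,
$$\sum_{j\text{ bad}}\theta_j^2\le C_{\beta,K}\frac{M\|\hat X-X\|^2}{\gamma^2(p/r)^{K-1}}.$$

Among good indices, the estimated label determines the true one. There are only $r$ labels, so the number of clusters whose good indices are split is at most the number of entirely bad clusters. The misclassified weight is therefore at most $(1+\beta^2)\sum_{j\text{ bad}}\theta_j$. Cauchy–Schwarz finishes the proof. ∎

## 5 Lemmas

**Proof of Lemma 1.** Put $A=\Phi(Q)^T\Phi(Q')$. The functions $Z^TAZ-\operatorname{tr}A$ and $B^TAZ$ are linear in each of $2l$ matrices. So the supremum of each absolute value is at most twice its maximum over $1/(4l)$-nets of the operator norm balls. The product of these nets has $e^{O(f)}$ points. At each point, $\|A\|_{\rm op}\le1$ and $\|A\|^2\le n$. Apply the Hanson–Wright inequality [22],
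$$\mathbb P\big\{|Z^TAZ-\operatorname{tr}A|>C(\|A\|\sqrt v+\|A\|_{\rm op}v)\big\}\le2e^{-v},$$
and the sub-Gaussian tail bound for $B^TAZ$. Take a union bound with $v=Cf+u$. ∎

**Proof of Lemma 2.** Let $f$ be an estimator of degree at most $D$. Condition on $\mathcal F_a$, write $x=x_a$, and put $g(y)=f(y+\lambda\sum_{b\ne a}x_b)$. Let $\eta=(2C_1D)^K/\sqrt N$. This bounds the $L^q$ norms of $\langle x,x'\rangle$ for $q\le2D$.

The orthonormal Hermite polynomials satisfy $\mathbb E_Zh_\alpha(\lambda x+Z)=(\lambda x)^\alpha/\sqrt{\alpha!}$. Expand $g$ in this basis. Cauchy–Schwarz gives
$$\big(\mathbb E\langle g(\lambda x+Z),x\rangle\big)^2\le\mathbb E\|g(Z)\|^2\sum_{i=1}^D\frac{\lambda^{2i}\,\mathbb E\langle x,x'\rangle^{i+1}}{i!}\le\frac{\mathbb E\|g(Z)\|^2}{8t}.\tag{8}$$
The term $i=0$ is absent because $x$ is centred. For small $c$, the sum is at most $2\lambda^2\eta^2\le1/(8\sqrt N)$, which gives the last inequality.

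Next we compare second moments. For every polynomial $\psi$ of degree at most $2D$,
$$\mathbb E\psi(\lambda x+Z)=\mathbb E\psi(Z)+\sum_{i=1}^{2D}\mathbb E[L_i(Z)\psi(Z)],\qquad L_i=\sum_{|\alpha|=i}\frac{\mathbb E(\lambda x)^\alpha}{\sqrt{\alpha!}}h_\alpha .$$
Here $\|L_i\|_{L^2}^2=\lambda^{2i}\mathbb E\langle x,x'\rangle^i/i!\le(\lambda^2\eta)^i$. Gaussian hypercontractivity states that $\|\phi\|_{L^q}\le(q-1)^{\deg\phi/2}\|\phi\|_{L^2}$ for $q\ge2$. So each coordinate $\phi$ of $g$ satisfies
$$|\mathbb E L_i\phi^2|\le\|L_i\|_{L^{D+1}}\|\phi\|^2_{L^{2+2/D}}\le e^2(D\lambda^2\eta)^{i/2}\|\phi\|_{L^2}^2 .$$
For small $c$, these factors sum to at most $1/2$. Hence $\mathbb E\|g(Z)\|^2\le2\,\mathbb E\|g(\lambda x+Z)\|^2$.

Combine this with (8) and remove the conditioning. With $A^2=\mathbb E\|f(Y)\|^2$, we get $\mathbb E\langle f(Y),x_a\rangle\le A/(2\sqrt t)$. Summing over $a$, the risk is at least
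$$A^2-\lambda\sqrt t\,A+t\lambda^2\ge\tfrac34t\lambda^2. \qquad∎$$

**Proof of Lemma 3.** On a subspace, the minimax risk equals the dimension, and the standard Gaussian prior has Bayes risk $\frac12\mathbb E\|X\|^2$. This settles case (i).

In case (ii), take independent product tensors $x_a$ whose factors are uniform on $\{\pm n_i^{-1/2}\}^{n_i}$. Khintchine's inequality gives $\|\langle x_a,x_a'\rangle\|_{L^q}\le q^{K/2}/\sqrt N$. So Lemma 2 proves (L1).

For (L2), suppose an estimator has maximal risk at most $RP^{-\epsilon}$ along a sequence. Case (i) is impossible for large $P$. The class contains a line, so the risk is at least 1. Hence $P\ge N\gtrsim R\ge P^\epsilon$.

1. **Matching the shape.** Fix an integer $L>\max\{K+5,(2K+3)/\epsilon\}$. Put $n=\lfloor N^{1/L}\rfloor$ and $k=\sum_i\lfloor\log_nn_i\rfloor$. Then $Nn^{-K}\le n^k\le N$, and $P$ is polynomial in $n$. The integer $k\ge5$ is bounded, so we may assume it is constant.

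   By grouping modes and padding with zeros, order-$k$ product tensors of side $n$ embed isometrically as product tensors in $\mathbb R^{n_1\times\cdots\times n_j}$. Filling the orthogonal complement with fresh noise, we can use the estimator on sums of at most $t$ such tensors.

   Let $\lambda^2=n^{k/2-1}$, $\alpha=\lambda/\sqrt2$ and $s=\lceil t/n^{K+2}\rceil$. Then
   $$s=o(\alpha^2),\qquad s^2=o(n^k),\qquad s\alpha^2\gtrsim RP^{-(2K+3)/L}.$$
   In particular, the risk is $o(s\alpha^2)$.

2. **The test.** Given an instance $W$ of Conjecture 1, draw standard Gaussian $Z'$ and form $W_\pm=(W\pm Z')/\sqrt2$. These two copies have independent noise. Draw further independent spikes $x_2,\dots,x_s$. Run the estimator on $W_++\alpha\sum_{a\ge2}x_a$, and subtract $\alpha\sum_{a\ge2}x_a$ from the output to obtain $V$. Reject the null if $\langle V,W_-\rangle>3\|V\|$. Under the null, this has probability below $0.01$.

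3. **Its power.** Under the alternative, call the unknown spike $x_1$. Then $V=\alpha x_1+E$, where $E$ is the estimation error and $\mathbb E\|E\|^2=o(s\alpha^2)$.

   Let $\Omega$ be the event that the Gram matrix of the spikes has operator norm at most 2. Its off-diagonal entries have second moment $n^{-k}$, so $\mathbb P(\Omega^c)\le s^2/n^k\to0$. The spikes are exchangeable, and $E$ depends on them only through their sum. Hence
   $$\mathbb E\big[\langle E,x_1\rangle^21_\Omega\big]=\frac1s\,\mathbb E\Big[\sum_a\langle E,x_a\rangle^21_\Omega\Big]\le\frac2s\,\mathbb E\|E\|^2=o(\alpha^2).$$
   With probability tending to one, $\langle V,x_1\rangle\ge\alpha/2$ and $\|V\|\le2\alpha\sqrt s$. Given such $V$ and $x_1$, the statistic $\langle V,W_-\rangle/\|V\|$ is normal with variance 1 and mean at least $\alpha/(4\sqrt s)\to\infty$. The power tends to one, contradicting Conjecture 1. ∎

**Remark 1.** The factor $r$ in the first term of (1) is the minimum cut of the Tucker network. The term $pr^2$ can be removed. For block tensors, clustering before projecting caps that factor at $\sqrt{p\log p}$. By Proposition 4, k-means then needs no bound on $\theta_{\max}$. This removes the restriction that favoured k-median in [1].

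**Remark 2.** Two cases remain open. The first is networks with cycles outside conditions (a) and (b), such as a triangle with $r^2\approx p$. The second is unequal noise variances, including the Bernoulli noise mentioned in [1]. Plain SVD truncation fails there. To see this, put $\pm1$ noise on one diagonal block of side $p/2$, and a rank-one signal of squared norm just below $(p/2)^{K-1}$ on the complementary block. The leading singular vector in each mode is then orthogonal to the signal.
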